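\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact stability windows for $n$ industries with conservative interaction and lagged self-regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ industries described by Lotka--Volterra equations with lagged self-regulation. The interaction is instantaneous and conservative in the sense of Volterra, and every mode of oscillation is assumed to be affected by self-regulation. A positive equilibrium is locally exponentially stable for a common lag $h$ if and only if $\cos hy>0$ on $n$ intervals, whose ends are the eigenvalues of two Hermitian matrices independent of $h$. The unstable roots are counted exactly. Stability persists when the industries choose their lags, or distributions of lags, independently within the admissible set. For the mining--processing model of Kirjanen, Malafeyev and Redinskikh we correct the known criterion and decide nonlinear stability at every lag, except at the first critical lag when an explicit coefficient vanishes.
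\end{abstract}

\section{Introduction}

We study the balance between industries which supply one another without delay and regulate their own output with a lag. In the model of Kirjanen, Malafeyev and Redinskikh \cite{KMR}, the output $P$ of a mining industry and the output $Q$ of a processing industry satisfy
\begin{equation}\label{two}
\begin{aligned}
\dot P(t)&=\bigl(a-eP(t-h)-bQ(t)\bigr)P(t),\\
\dot Q(t)&=\bigl(-c+dP(t)-fQ(t-h)\bigr)Q(t).
\end{aligned}
\end{equation}
All six coefficients are positive. The numbers $a,c$ are rates of growth and decline, $b,d$ measure the exchange, and $e,f$ measure self-regulation. For $ad>ce$ there is a positive equilibrium
\[
P^*=\frac{af+bc}{bd+ef},\qquad Q^*=\frac{ad-ce}{bd+ef}.
\]

With $n$ industries, each having its own distribution of lags, the model becomes
\begin{equation}\label{many}
\dot X_j(t)=X_j(t)\Bigl(r_j+\sum_{m=1}^n a_{jm}X_m(t)-e_j\int X_j(t-s)\,d\eta_j(s)\Bigr),\qquad 1\le j\le n.
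\end{equation}
Here $e_j\ge0$, and the $\eta_j$ are probability measures with compact support in $[0,\infty)$. We assume Volterra's condition
\begin{equation}\label{volterra}
\gamma_ja_{jm}=-\gamma_ma_{mj}\quad\text{for some }\gamma_1,\dots,\gamma_n>0\text{ and all }j,m.
\end{equation}
It holds for \eqref{two}, and for every supply chain or supply tree with $a_{jj}=0$ and $a_{jm}a_{mj}<0$ on each link. Our aim is to find all lags for which the equilibrium is stable. Stability is always understood locally.

Theorems 1 and 2 of \cite{KMR} treat \eqref{two} in the range $bdP^*Q^*h^2<4\pi^2$. Their conditions split into four cases and involve roots of transcendental equations. We obtain a single necessary and sufficient condition for every $n$ and every common lag, and show that it also guarantees stability under unequal lags (Theorems 1 and 2 below). For $n=2$ we further treat the critical lags, where linearization gives no answer (Theorem 3). It turns out that the conditions of \cite[Theorem 2]{KMR} are neither necessary nor sufficient as stated; examples are given in Section 4.

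The planar linear problem has been studied extensively. Equal delayed coefficients were treated in \cite{M09,SF}, extending the scalar theorem of Hayes \cite{Hayes}; see also \cite{Nish}. Other planar systems, including those with unequal coefficients, were studied in \cite{BFP,HM,M23,Mul}. Stability switches and Hopf bifurcation in \eqref{two} were considered by Yan and Li \cite{YL}. We therefore claim no novelty for the planar linear windows in Assertion A of Theorem 3. Our contribution for $n=2$ is the answer, for all coefficients, at the ends of every window after the first.

In higher dimension, the critical lags of a given linear system can be computed by general procedures \cite{CGN,Jar,OS}. Recent work gives sufficient matrix inequalities for port-Hamiltonian systems with delay \cite{EG}, and approximate thresholds for networks with lagged self-regulation \cite{Liu}. Our criterion is exact and in closed form, and the interaction and regulation matrices need not commute. We are not aware of an earlier result of this kind.

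The root count below is a matrix counterpart of the formulas of St\'ep\'an \cite{Step} and Hassard \cite{Has}. For unequal lags we use the idea of combining passivity at some frequencies with small gain at the others \cite{GAL}. In our setting the resulting condition is also necessary.

\section{Stability criterion for a matrix quasi-polynomial}

Let $S$ be a real skew-symmetric $n\times n$ matrix, and let $D$ be real, symmetric and positive semidefinite. For a vector $v$ we write $v^*$ for its conjugate transpose. We assume that
\begin{equation}\label{obs}
\text{no eigenvector of $S$ in $\mathbb C^n$ belongs to $\ker D$.}
\end{equation}
Without \eqref{obs}, each characteristic equation below has an imaginary root for all lags.

The matrix $K=-iS$ is Hermitian. For real $t$ let $\mu_1(t)\le\dots\le\mu_n(t)$ be the eigenvalues of $K+tD$. They are continuous and nondecreasing in $t$. In fact they increase strictly. If $\mu_j(t)=y$ on an interval, the polynomial $\det(yI-K-tD)$ vanishes for all complex $t$. Thus $(yI-K-iD)v=0$ for some $v\ne0$. Multiplying by $v^*$ and taking imaginary parts gives $Dv=0$, and then $Kv=yv$, contrary to \eqref{obs}.

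For $\kappa>0$ define the \emph{bands} $\Sigma_j(\kappa)$, and their union for $\kappa=1$, by
\begin{equation}\label{bands}
\Sigma_j(\kappa)=[\mu_j(-\kappa),\mu_j(\kappa)],\qquad \Sigma=\bigcup_{j=1}^n\Sigma_j(1).
\end{equation}
Since $\overline{K+tD}=-(K-tD)$, we have $\Sigma=-\Sigma$.

Let $\eta\neq0$ be a finite real measure, possibly signed, with compact support in $[0,\infty)$. Put
\[
\hat\eta(\lambda)=\int e^{-\lambda s}d\eta(s),\qquad \Delta(\lambda)=\lambda I-S+\hat\eta(\lambda)D.
\]
Let $N$ be the number of roots of $\det\Delta$ with positive real part, counted with multiplicity. For real $y$ put
\[
F(y)=\int\cos ys\,d\eta(s),\quad G(y)=\int\sin ys\,d\eta(s),\quad L(y)=yI-K-G(y)D.
\]
Let $\nu(y)$ be the number of positive eigenvalues of the Hermitian matrix $L(y)$, and set $\nu(-\infty)=0$, $\nu(+\infty)=n$. We call the components of the set $\{F<0\}$ \emph{negative intervals}.

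\begin{theorem}
Under condition \eqref{obs} the following assertions hold.

\smallskip\noindent\textup{Assertion A.} The number $iy$ is a root of $\det\Delta$ if and only if $F(y)=0$ and $\det L(y)=0$. If there is no such real $y$, then
\begin{equation}\label{count}
N=\sum_{(l,r)}\bigl(\nu(r)-\nu(l)\bigr),
\end{equation}
where the sum runs over the negative intervals.

\smallskip\noindent\textup{Assertion B.} Let $\hat\eta(\lambda)=p+qe^{-\lambda h}$, where $h>0$ and $|p|<|q|$, and let $\kappa=\sqrt{q^2-p^2}$. Then $N$ is the number of pairs $(j,(l,r))$ such that the band $\Sigma_j(\kappa)$ meets the negative interval $(l,r)$. All roots have negative real part if and only if
\begin{equation}\label{crit}
p+q\cos hy>0\quad\text{for all }y\in\Sigma_1(\kappa)\cup\dots\cup\Sigma_n(\kappa).
\end{equation}

\smallskip\noindent\textup{Assertion C.} Let $D=\diag(d_j)$. Let $\eta_1,\dots,\eta_n$ be probability measures with compact support in $[0,\infty)$ such that $\int\cos ys\,d\eta_j(s)>0$ for all $j$ and all $y\in\Sigma$. Then all roots of $\det\bigl(\lambda I-S+\diag(d_j\hat\eta_j(\lambda))\bigr)$ have negative real part.
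\end{theorem}

\noindent\textbf{Proof of Assertion A.}
We have
\[
\Delta(iy)=iM(y),\qquad M(y)=L(y)-iF(y)D.
\]
If $M(y)v=0$, then $F(y)v^*Dv=0$. When $F(y)\ne0$, this gives $Dv=0$ and $Kv=yv$, so $v=0$ by \eqref{obs}. This proves the first statement.

Suppose that there are no imaginary roots. In the closed right half-plane $\lambda^{-n}\det\Delta(\lambda)\to1$ as $|\lambda|\to\infty$. By the argument principle, the increment of $\arg\det M(y)$ over the real line is $\pi(n-2N)$.

The entire function $F$ is the Fourier transform of the even part of $\eta$, which is a nonzero measure. Hence its zeros are isolated. Since $\nu$ is constant near each of $\pm\infty$, the sums below have finitely many nonzero terms. Let $(l,r)$ be a component of $\{F\ne0\}$.

If $F>0$ on $(l,r)$, then $\im v^*M(y)v\le0$ for all $v$. So the eigenvalues of $M(y)$ lie in the closed lower half-plane, and they are nonzero. Choose their arguments in $[-\pi,0]$. The sum of these arguments is a branch of $\arg\det M(y)$ which is continuous up to the ends of the interval. At a finite end $M=L$, and this sum equals $-\pi(n-\nu)$. The same formula gives its limit at an infinite end, because the eigenvalues are $y+O(1)$. The increment over $(l,r)$ is therefore $\pi(\nu(r)-\nu(l))$.

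If $F<0$ on $(l,r)$, we choose the arguments in $[0,\pi]$ and obtain the increment $-\pi(\nu(r)-\nu(l))$. The differences $\nu(r)-\nu(l)$ over all components add up to $n$. Thus
\[
\pi(n-2N)=\pi n-2\pi\sum_{F<0\text{ on }(l,r)}\bigl(\nu(r)-\nu(l)\bigr),
\]
which is \eqref{count}.

\medskip\noindent\textbf{Proof of Assertion B.}
Now $F=p+q\cos hy$ and $G=q\sin hy=-F'/h$. At a zero of $F$ we have $G^2=\kappa^2$. Each zero is therefore an end of exactly one negative interval $(l,r)$, and $G(l)=\kappa$, $G(r)=-\kappa$. Hence
\[
L(l)=lI-(K+\kappa D),\qquad L(r)=rI-(K-\kappa D).
\]
Call a pair $(j,(l,r))$ \emph{overlapping} if $\mu_j(\kappa)>l$ and $\mu_j(-\kappa)<r$. Call it \emph{touching} if $\mu_j(\kappa)=l$ or $\mu_j(-\kappa)=r$. Let $N_0$ and $N_1$ be the numbers of overlapping and touching pairs. Condition \eqref{crit} says that $N_0=N_1=0$. Moreover,
\[
N_1=\sum_{F(y)=0}\dim\ker L(y).
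\]
By Assertion A, imaginary roots exist exactly when $N_1>0$. It remains to prove $N=N_0$.

If $N_1=0$, this follows from \eqref{count}, since
\[
\nu(r)-\nu(l)=\#\{j:\mu_j(-\kappa)<r\}-\#\{j:\mu_j(\kappa)<l\}
\]
is the number of bands meeting $(l,r)$.

Let $N_1>0$, and let $iy$ be a root. Then
\[
\Delta(iy+\zeta)=iL(y)+\zeta\bigl(I+\hat\eta'(iy)D\bigr)+O(\zeta^2),\qquad \im\hat\eta'(iy)=\pm h\kappa\ne0.
\]
The compression of $D$ to $\ker L(y)$ is Hermitian, so the compression of $I+\hat\eta'(iy)D$ to this space is invertible. Expanding the determinant in blocks corresponding to $\ker L(y)$ and its orthogonal complement, we see that $iy$ has multiplicity $\dim\ker L(y)$. So the imaginary roots have total multiplicity $N_1$.

Replace $D$ by $tD$, with $t\neq1$ close to $1$, and let $N(t)$ be the new value of $N$. The roots in the closed right half-plane stay in a fixed disc, so Rouch\'e's theorem gives
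\[
N\le N(t)\le N+N_1.
\]
The bands become $\Sigma_j(t\kappa)$. By strict monotonicity of the $\mu_j$, the touching pairs separate for $t<1$ and overlap for $t>1$. The case already proved gives $N(t)=N_0$ for $t<1$ and $N(t)=N_0+N_1$ for $t>1$. Hence $N\le N_0\le N$.

\medskip\noindent\textbf{Proof of Assertion C.}
We first exclude imaginary roots. Let $U=\diag(\hat\eta_j(iy))$, so that $\|U\|\le1$. A null vector $v$ of the characteristic matrix at $iy$ satisfies
\begin{equation}\label{null}
(yI-K)v=iD^{1/2}Uw,\qquad w=D^{1/2}v.
\end{equation}
Suppose that $y\in\Sigma$. Multiplying \eqref{null} by $v^*$ and taking imaginary parts gives $\sum_j|w_j|^2\re\hat\eta_j(iy)=0$. Thus $w=0$, and $v=0$ by \eqref{obs}.

Suppose that $y\notin\Sigma$. Then $yI-K-tD$ is invertible for $-1\le t\le1$. The Hermitian matrix $Y=D^{1/2}(yI-K)^{-1}D^{1/2}$ satisfies
\[
\det(I-tY)=\frac{\det(yI-K-tD)}{\det(yI-K)}\ne0,\qquad -1\le t\le1,
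\]
so $\|Y\|<1$. By \eqref{null}, $w=iYUw$. Again $w=0$ and $v=0$.

Now replace each $\hat\eta_j$ by $1-t+t\hat\eta_j$, where $0\le t\le1$. The hypotheses are preserved, so no root lies on the imaginary axis. Roots in the right half-plane satisfy $|\lambda|\le\|S\|+\|D\|$, and their number is therefore independent of $t$. For $t=0$ it is zero, because $(\lambda I-S+D)v=0$ implies $|v|^2\re\lambda=-v^*Dv\le0$. \qed

\section{Criterion for stable joint operation of $n$ industries}

Let $X^*$ be a positive equilibrium of \eqref{many}, and assume \eqref{volterra}. In the variables $x_j=\sqrt{\gamma_j/X_j^*}\,(X_j-X_j^*)$ the system takes the form
\begin{equation}\label{scaled}
\dot x_j(t)=\bigl(1+\theta_jx_j(t)\bigr)\Bigl((Sx(t))_j-d_j\int x_j(t-s)\,d\eta_j(s)\Bigr),
\end{equation}
where
\[
S_{jm}=\gamma_ja_{jm}\sqrt{\frac{X_j^*X_m^*}{\gamma_j\gamma_m}},\qquad d_j=e_jX_j^*,\qquad \theta_j=\frac1{\sqrt{\gamma_jX_j^*}}.
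\]
The matrix $S$ is skew-symmetric. Put $D=\diag(d_j)$. Condition \eqref{obs} holds if all $e_j>0$. For a supply chain $e_1>0$ is enough, since an eigenvector of an irreducible tridiagonal matrix has nonzero first coordinate.

With $\Sigma$ as in \eqref{bands}, define the set of \emph{admissible lags}
\[
\mathcal H=\{h\ge0:\ \cos hy>0\text{ for all }y\in\Sigma\}.
\]
Its components are called \emph{windows}.

\begin{theorem}
Let \eqref{volterra} and \eqref{obs} hold.

\smallskip\noindent\textup{Assertion A.} If all industries have the same lag $h$, then $X^*$ is exponentially stable if and only if $h\in\mathcal H$. It is unstable if $\cos hy<0$ for some $y\in\Sigma$.

\smallskip\noindent\textup{Assertion B.} Let $T\subset[0,\infty)$. The equilibrium is exponentially stable for every choice of $\eta_1,\dots,\eta_n$ supported in $T$ if and only if $T\subset\mathcal H$. In particular, it is exponentially stable for any individual lags $h_1,\dots,h_n\in\mathcal H$, even if they lie in different windows.

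\smallskip\noindent\textup{Assertion C.} The first window is $[0,\pi/(2\mu_n(1)))$. Every $h\in\mathcal H$ satisfies $h\tr D<n\pi/2$.
\end{theorem}

\begin{proof}
By the principle of linearized stability \cite{DGVW}, the equilibrium is exponentially stable if all characteristic roots have negative real part, and unstable if one has positive real part. Conversely, exponential stability passes to the linearization, as one sees by differentiating the time-$t$ maps at the equilibrium.

For $h>0$, Assertion A is thus Theorem 1B with $p=0$, $q=1$. For $h=0$ it follows from Theorem 1C.

If $\eta_j$ is supported in $\mathcal H$, then $\int\cos ys\,d\eta_j(s)>0$ on $\Sigma$. So Theorem 1C gives sufficiency in Assertion B. Necessity follows by giving all industries the same lag $h\in T$.

Finally, $\max_{y\in\Sigma}|y|=\mu_n(1)$, which gives the first window. If $0<h\in\mathcal H$, each of the $n$ bands is shorter than $\pi/h$. Their lengths add up to $\tr(K+D)-\tr(K-D)=2\tr D$.
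\end{proof}

\section{Criterion for two industries, including the critical lags}

For system \eqref{two} take $\gamma_1=d$, $\gamma_2=b$, and put
\[
\alpha=eP^*,\quad \beta=fQ^*,\quad \omega=\sqrt{bdP^*Q^*},\quad
\sigma=\frac{\alpha+\beta}2,\quad \rho=\sqrt{\omega^2+\frac{(\alpha-\beta)^2}4}.
\]
Then
\[
S=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},\qquad D=\diag(\alpha,\beta),\qquad \theta_1=\frac1{\sqrt{dP^*}},\qquad \theta_2=\frac1{\sqrt{bQ^*}}.
\]
Every positive triple $(\alpha,\beta,\omega)$ occurs. Indeed, the choice $e=\alpha$, $f=\beta$, $d>\beta$, $b=\omega^2/d$, $a=e+b$, $c=d-f$ gives $P^*=Q^*=1$. Define
\[
h_0=\frac{\pi}{2(\rho+\sigma)},\qquad h_k^\pm=\frac{(4k\pm1)\pi}{2(\rho\pm\sigma)}\quad\text{for integers }1\le k\le\frac{\rho}{4\sigma}.
\]
For $y=\sigma\pm\rho$ put
\begin{gather}
g=\frac1{2(y-\sigma)}\begin{pmatrix}\theta_1(y-\beta)\\-\theta_2(y-\alpha)\end{pmatrix},\quad
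w=iy(2iyI-S-D)^{-1}g,\quad \delta=\frac{\sigma y-\alpha\beta}{y-\sigma},\label{gw}\\
\ell(y,h)=w^*Dw-hy\delta\bigl(|g|^2-\re g^*w\bigr).\label{ell}
\end{gather}
The inverse exists because the Hermitian part of $2iyI-S-D$ is negative definite.

\begin{theorem}
Let $ad>ce$. The equilibrium $(P^*,Q^*)$ of \eqref{two} has the following properties.

\smallskip\noindent\textup{Assertion A.} It is exponentially stable if and only if $0\le h<h_0$, or $h_k^-<h<h_k^+$ for some integer $1\le k<\rho/(4\sigma)$.

\smallskip\noindent\textup{Assertion B.} Let $h\ne h_0$. It is asymptotically stable if
\[
h\in[0,h_0)\ \cup\bigcup_{1\le k<\rho/(4\sigma)}(h_k^-,h_k^+],
\]
and unstable otherwise.

\smallskip\noindent\textup{Assertion C.} Let $h=h_0$. It is asymptotically stable if $\ell(\sigma+\rho,h_0)<0$, and unstable if $\ell(\sigma+\rho,h_0)>0$. Both cases occur.
\end{theorem}

\noindent\textbf{Proof of Assertion A.}
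The eigenvalues of $K+D$ are $\sigma\pm\rho$, and those of $K-D$ are $-\sigma\pm\rho$. So the bands are $[\rho-\sigma,\rho+\sigma]$ and its reflection in the origin. Thus $h\in\mathcal H$ if and only if, for some integer $k\ge0$,
\[
2\pi k-\frac\pi2<h(\rho-\sigma),\qquad h(\rho+\sigma)<2\pi k+\frac\pi2 .
\]
For $k=0$ the second inequality implies the first. For $k\ge1$ the two are compatible exactly when $4k\sigma<\rho$. It remains to apply Theorem 2A.

\medskip\noindent\textbf{Proof of Assertion B.}
The same calculation with non-strict inequalities, together with Theorem 2A, settles every lag other than $h_0$ and the $h_k^\pm$. At these lags Theorem 1B and its proof show that $N=0$ and that the imaginary roots are simple. They are $\pm iy$, where
\[
y=\sigma+\rho\ \text{ at }h_0\text{ and }h_k^+,\qquad y=\sigma-\rho<0\ \text{ at }h_k^-.
\]
Both pairs are present only when $\rho=4k\sigma$ and $h=h_k^-=h_k^+$. With our choice of the sign of $y$ we always have $e^{-iyh}=-i$. Hence
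\[
\Delta(iy)=i(yI-K-D),\qquad \Delta'(iy)=I+ihD,\qquad \Delta(2iy)=2iyI-S-D.
\]
Let $v$ be the vector $(\omega,i(\alpha-y))^{T}$ divided by its length. Since $(y-\alpha)(y-\beta)=\omega^2$, we have
\[
\Delta(iy)v=0,\qquad v^*\Delta(iy)=0,\qquad g_j=\theta_jv_j^2,\qquad \delta=v^*Dv>0.
\]

\emph{Step 1: the cubic coefficient.} Write \eqref{scaled} as $\dot x=\mathcal Lx_t+\frac12B(x_t,x_t)$, where
\[
\mathcal L\phi=S\phi(0)-D\phi(-h),\qquad
B(\phi,\psi)_j=\theta_j\bigl(\phi_j(0)(\mathcal L\psi)_j+\psi_j(0)(\mathcal L\phi)_j\bigr).
\]
We use the following standard facts \cite{BJK,DGVW}. If $N=0$, the equilibrium is asymptotically stable or unstable whenever it is so on its centre manifold. If the only imaginary roots are a simple pair $\pm iy$, the equation on that manifold has the normal form $\dot z=iyz+Cz|z|^2+O(|z|^4)$. For a quadratic nonlinearity,
\begin{equation}\label{nf}
C=\frac{v^*\bigl(B(\bar\phi,\psi_2)+2B(\phi,\psi_0)\bigr)}{2v^*\Delta'(iy)v},
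\end{equation}
where
\[
\phi(s)=e^{iys}v,\qquad \psi_2(s)=e^{2iys}\Delta(2iy)^{-1}B(\phi,\phi),\qquad \psi_0=\Delta(0)^{-1}B(\phi,\bar\phi).
\]
Thus $\re C<0$ gives asymptotic stability and $\re C>0$ gives instability.

Since $\mathcal L\phi=iyv$, we find $B(\phi,\bar\phi)=0$ and $B(\phi,\phi)=2iyg$. It follows that $\psi_2(0)=2w$ and $\mathcal L\psi_2=4iyw-2iyg$. Therefore
\[
B(\bar\phi,\psi_2)_j=2iy\theta_j\bar v_j(w_j-g_j),\qquad C=\frac{iy\,(g^*w-|g|^2)}{1+ih\delta}.
\]
Multiplying $(2iyI-iK-D)w=iyg$ by $w^*$ and separating real and imaginary parts gives
\begin{equation}\label{energy}
w^*Dw=-y\im g^*w,\qquad w^*(2yI-K)w=y\re g^*w.
\end{equation}
By the first of these identities,
\begin{equation}\label{reC}
(1+h^2\delta^2)\re C=\ell(y,h).
\end{equation}

\emph{Step 2: its sign.} Let $R=iy\Delta(2iy)^{-1}$, so that $w=Rg$. The vector $g$ is real and $R_{12}=-R_{21}$. Hence $g^*w=R_{11}g_1^2+R_{22}g_2^2$. Direct inversion gives
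\[
\re\frac1{R_{11}}=2-\frac{2\omega^2}{4y^2+\beta^2},\qquad \re\frac1{R_{22}}=2-\frac{2\omega^2}{4y^2+\alpha^2}.
\]
Both numbers are at least $2-\omega^2/(2y^2)$.

At $h_k^-$ we have $|y|=\rho-\sigma\ge3\rho/4\ge3\omega/4$. So $|R_{jj}|\le9/10$ and $\re g^*w<|g|^2$. Since $y<0$, formula \eqref{ell} gives $\ell>0$.

At $h_k^+$ we have $y>\omega$, so $|R_{jj}|\le2/3$. Since $\|K\|=\omega$, the second identity in \eqref{energy} gives $|w|\le|g|$. Hence $w^*Dw\le2\sigma|g|^2$. Also $hy\ge5\pi/2$ and $\delta=\sigma+(\sigma^2-\alpha\beta)/\rho\ge\sigma$. Therefore
\[
\ell\le\Bigl(2-\frac{5\pi}6\Bigr)\sigma|g|^2<0 .
\]
This settles both $h_k^-$ and $h_k^+$ when $4k\sigma<\rho$.

\emph{Step 3: the case $\rho=4k\sigma$.} We must prove instability. The argument is a cone argument in the spirit of Molchanov's criterion \cite{Mol} and Wa\.zewski's retract principle. The two frequencies have the ratio $(4k-1):(4k+1)$, so there is no resonance of order below $8$. The normal form on the centre manifold is then \cite{BJK}
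\[
\dot z_j=iy_jz_j+z_j\bigl(C_{j1}|z_1|^2+C_{j2}|z_2|^2\bigr)+O(|z|^4),\qquad j=1,2,
\]
with $C_{jj}$ given by \eqref{nf} for $y=y_j$. Take $y_1=\sigma-\rho$. By Step 2, $A=\re C_{11}>0$.

Put $u=|z_1|^2$ and $s=|z_2|^2/u$. For $s\le1$,
\[
\dot u=2u^2(A+s\re C_{12})+O(u^{5/2}),\qquad \dot s=2us\,m(s)+O(u^{3/2}),
\]
where $m$ is a real affine function. Choose $s_0\in(0,1/2)$ such that $8s_0|C_{12}|\le A$, and such that $m(s_0)\ne0$ unless $m\equiv0$. For small $u_0$ we have $Au^2\le\dot u\le3Au^2$ in the set
\[
W=\{0<u\le u_0,\ s\le s_0+u^{1/4}\}.
\]
On its lateral boundary $\Gamma$, where $s=s_0+u^{1/4}$, the derivative
\[
\frac d{dt}\bigl(s-u^{1/4}\bigr)=2us\,m(s)-\tfrac14u^{-3/4}\dot u+O(u^{3/2})
\]
has a fixed nonzero sign if $u_0$ is small. This is the sign of $m(s_0)$ if $m\not\equiv0$, and it is negative if $m\equiv0$.

Fix $0<\varepsilon<\sqrt{u_0}$, and consider the orbits starting in the disc $W\cap\{z_1=\varepsilon\}$. Suppose that none reaches $u=u_0$ while staying in $W$. Since $\dot u\ge Au^2$, all of them leave through $\Gamma$ in finite time, and the sign above is positive. By transversality the exit point depends continuously on the initial point. On the boundary of the disc it equals the initial point. The value of $z_2/|z_2|$ at exit thus defines, after scaling, a retraction of the disc onto its boundary. This is impossible. So orbits starting arbitrarily near the origin reach $u=u_0$, and the equilibrium is unstable.

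\medskip\noindent\textbf{Proof of Assertion C.}
The first statement follows from \eqref{reC}. To obtain both signs, let $\alpha=\beta$. Then $y=\omega+\alpha$ and $\delta=\alpha$. The matrix $R$ has eigenvalues $R_\pm=y/(2y\pm\omega+i\alpha)$, with orthonormal eigenvectors $(1,\pm i)^T/\sqrt2$. The real vector $g$ has coordinates of equal modulus in this basis. Hence
\[
\frac{\ell(y,h_0)}{\alpha|g|^2}=\frac12\sum_\pm\Bigl(|R_\pm|^2-\frac\pi2(1-\re R_\pm)\Bigr).
\]
This tends to $5/9-\pi/6>0$ as $\alpha/\omega\to0$, and to $1/5-3\pi/10<0$ as $\omega/\alpha\to0$. \qed

\medskip\noindent\textbf{Remark 1.}
The coefficients used in \cite{KMR} are $c_1=h^2\omega^2$, $c_2=h(\alpha+\beta)$ and $c_3=h^2\alpha\beta$. That paper excludes stability for $c_1>4\pi^2$. However, for $h\omega=4\pi$ and $h\alpha=h\beta=1$ we have $h[\rho-\sigma,\rho+\sigma]=[4\pi-1,4\pi+1]$. So the equilibrium is exponentially stable with $c_1=16\pi^2$.

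In the other direction, take $h\alpha=\pi$, $h\beta=\pi/20$ and $c_1=3.9\pi^2$. The function $2(y^2-c_1)\sin y/y$ is log-concave on $(\pi,\sqrt{c_1})$, vanishes at both ends, and equals $2.2\pi>c_2$ at $3\pi/2$. Also $9\pi^2/4+3\pi c_2/2+c_3=3.875\pi^2<c_1$. Thus Assertion B of \cite[Theorem 2]{KMR} applies, in its case II.3.2, and predicts stability. But the bands have length $1.05\pi/h$, so the equilibrium is unstable.

\medskip\noindent\textbf{Remark 2.}
Theorem 1 of \cite{KMR} concerns $H(z)=(z^2+c_1)e^{2z}+c_2ze^z+c_3$ with arbitrary positive coefficients, whereas the model gives only $c_2^2\ge4c_3$. For completeness we record an elementary criterion covering all positive coefficients. With $\xi=\sqrt{c_1+c_3}$, all roots of $H$ have negative real part if and only if
\begin{gather*}
(c_2\xi-2c_3\sin\xi)\cos\xi>0,\\
(t^2-\xi^2)(t^2-c_2t+c_3-c_1)>0\quad\text{for all }t\in\tfrac\pi2+2\pi\mathbb Z.
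\end{gather*}
Indeed, $e^{-iy}H(iy)=U+iV$, where $U=(\xi^2-y^2)\cos y$ and $V=(c_1-c_3-y^2)\sin y+c_2y$. The displayed inequalities say that $U'V<0$ at every positive zero of $U$; at the zeros of $\cos y$ put $t=y\sin y$. They fail if $H$ has an imaginary root. Otherwise, if $H$ has $N$ roots with positive real part, the argument of $U+iV$ gains $(2k+1-N)\pi+o(1)$ on $[0,2\pi k]$ as $k\to\infty$. For large $k$ the function $U$ has $2k+1$ zeros there, counted with multiplicity. So $N=0$ exactly when each zero is simple and is a counterclockwise crossing, that is, when $U'V<0$ at each of them.

\section{Conclusions}

1. Under \eqref{volterra} and \eqref{obs}, the common lags at which the balance of $n$ industries is exponentially stable are determined by the eigenvalues of $-iS\pm D$. No transcendental equation has to be solved.

2. The industries need not synchronize their deliveries. Each may use any admissible lag, or any distribution of admissible lags, and no larger set of lags has this property. We do not describe the stable vectors of unequal lags that lie outside $\mathcal H^n$.

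3. If $S\ne0$ is fixed and $D$ is replaced by $\varepsilon D$, the number of windows tends to infinity as $\varepsilon\to0$. Indeed, the bands shrink to the spectrum of $K$. By Dirichlet's approximation theorem there are arbitrarily large $h$ with $\cos hy>0$ on this spectrum, and there are also arbitrarily large $h$ with $\cos(h\|K\|)<0$.

4. Two industries have exactly $\lceil\rho/(4\sigma)\rceil$ windows. For each window after the first, the balance is unstable at the left end and asymptotically stable at the right end, whatever the coefficients.

5. For system \eqref{two}, the only case left undecided is $h=h_0$ with $\ell(\sigma+\rho,h_0)=0$. It depends on terms of higher order in the normal form.

\end{document}
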